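# One Inequality, Three Substitutions: A Short Proof of Convergence for Distributional Creative Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributional Creative Reasoning (DCR), due to Ruiz Luyten and van der Schaar, models the post-training of a reasoning model as a flow on a probability simplex. Its main guarantee is exponential convergence to a unique interior optimum. The published proof combines a barrier estimate, Nagumo's theorem, a boundary perturbation, LaSalle's principle, and a gradient-domination bound. We derive the entire theorem from one two-line inequality. First, evaluating it at a vertex keeps the flow away from the boundary. Second, evaluating it at an arbitrary maximizer proves convergence, and uniqueness and interiority follow. Third, exchanging its arguments completes the rate estimates and removes a factor $\sqrt S$, where $S$ is the number of traces. We also give a short proof of the companion Diversity Decay Theorem, in which one conservation law handles both STaR and GRPO.

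## 1 INTRODUCTION

**Regularized training has a single destination.** Ruiz Luyten and van der Schaar (2026), cited below as [RS], study how training moves probability among reasoning traces. Their convergence theorem [RS, Theorem 3.1, with rates in Theorem A.7] concerns an objective with an entropy bonus and a positive semidefinite similarity penalty. Every policy of full support converges to the same optimum, which also has full support. Their Diversity Decay Theorem [RS, Theorem 4.1] describes what three standard algorithms do without the similarity penalty.

**The boundary is where the work goes.** The gradient of the entropy blows up on the boundary of the simplex. The existing proof therefore shows that trajectories avoid the boundary, and separately that maximizers avoid it. Only then does it study convergence.

**Our question.**

> *Can the estimate that proves convergence also do all the work at the boundary?*

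**Our answer.** It can. Let $\widetilde J$ be the objective, $A>0$ its total entropy weight, and $g_i(p)=\dot p_i/p_i$ the growth rate of trace $i$. Then

$$\langle q,g(p)\rangle\ \ge\ \widetilde J(q)-\widetilde J(p)+A\,\mathrm{KL}(q\|p).$$

Only $p$ has to be interior. We may take $q$ to be a vertex, or a maximizer whose location is still unknown.

**Contributions.**

1. **Convergence from one inequality.** We prove every assertion of [RS, Theorems 3.1 and A.7] under the same hypotheses. Apart from calculus and basic ODE existence theory, we use only Pinsker's inequality, and even that is optional (Remark A.1).
2. **Stronger bounds from the same argument.** The proof gives an explicit probability floor, decay of KL divergence at rate $A$, and a distance bound without the factor $\sqrt S$.
3. **One proof of collapse.** We reprove the Diversity Decay Theorem with a single fixation argument for STaR and GRPO. It also covers initial ties.

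**Roadmap.** Section 2 reviews earlier arguments. Sections 3 and 4 state the two theorems, and Section 5 compares the proofs. Appendices A and B contain the complete proofs, which use no result from [RS].

## 2 RELATED WORK

**From barriers to gradient domination.** The proof in [RS, Appendix A] ends with a Polyak–Łojasiewicz inequality, obtained from strong concavity by maximizing a quadratic (see Karimi et al., 2016). We keep that device in our last step. Liu et al. (2022) treat the analogous flow on measures over $\mathbb R^d$. They obtain density bounds through a Picard iteration, import the optimizer's first-order condition, and compare $\chi^2$ and KL divergences.

**Relative entropy as a Lyapunov function.** The shortest earlier route we know to the qualitative statement is the one Leonardos et al. (2021) use for smooth Q-learning. One first establishes an interior equilibrium $p^\star$, then uses its defining equation to differentiate $\mathrm{KL}(p^\star\|p(t))$. Kerimkulov et al. (2023) prove a closely related differential identity for regularized Markov decision processes. They obtain the optimizer from the Bellman principle and well-posedness from a dual flow.

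The inequality we use is known as relative strong convexity (Lu et al., 2018). It yields linear rates for mirror flows (Wang and Yan, 2021), and its comparison point may lie on the boundary, as Leplat (2025) notes. The derivative of a Bregman distance from an arbitrary feasible point appears in Alvarez et al. (2004, equation (24)). That paper assumes an objective that is smooth up to the boundary and rules out boundary hitting by a normal-cone argument.

**Collapse under binary rewards.** Davis and Recht (2025) show that rejection sampling and GRPO follow rescalings of the same gradient. Lemma B.1 is the tabular form of their observation. A winner-take-all limit also appears in d'Aliberti et al. (2026). The coordinates $e^{-\theta_i}$ in Lemma B.2 were used for softmax gradient ascent by Barzdukas et al. (2026).

**Where this proof differs.** The ingredients are known, and the simplification lies in how they are used. At the vertices, the convergence inequality is already a barrier estimate. The flow then converges to *each* maximizer, which forces the maximizer to be unique and interior. This removes the preliminary construction of an interior equilibrium, whether by a fixed-point theorem or by boundary perturbation and Lagrange multipliers. The same inequality also gives the objective-gap estimate of [RS, Theorem A.7], which KL decay alone does not supply.

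## 3 CONVERGENCE OF THE DCR FLOW

### 3.1 The Objective

Let $\Delta$ be the simplex of probability vectors on $S\ge2$ traces, with vertices $e_i$ and relative interior $\Delta^\circ$. With natural logarithms and $0\log0=0$, write

$$H(p)=-\sum_i p_i\log p_i,\qquad \mathrm{KL}(q\|p)=\sum_i q_i\log\frac{q_i}{p_i}.$$

Fix a utility $U\in\mathbb R^S$, a symmetric matrix $K\succeq0$, a reference policy $p_{\rm base}\in\Delta^\circ$, and weights $\lambda,\alpha,\beta,\beta_{\rm KL},\varepsilon\ge0$. The objective of [RS] is

$$\widetilde J(p)=\langle U,p\rangle+(\lambda\alpha+\varepsilon)H(p)-\lambda\beta\,p^\top Kp-\beta_{\rm KL}\mathrm{KL}(p\|p_{\rm base}).$$

Collecting the entropy terms gives $\widetilde J=\Psi+AH$, where

$$A=\lambda\alpha+\beta_{\rm KL}+\varepsilon,\qquad \Psi(p)=\langle U+\beta_{\rm KL}\log p_{\rm base},\,p\rangle-\lambda\beta\,p^\top Kp.$$

The polynomial $\Psi$ is concave. Since $\widetilde J$ is continuous on $\Delta$, it attains its extrema. Set

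$$E(p)=\max_\Delta\widetilde J-\widetilde J(p),\qquad \Omega=\max_\Delta\widetilde J-\min_\Delta\widetilde J.$$

### 3.2 The Dynamics and Their Limit

The Shahshahani gradient flow of $\widetilde J$, which is equation (1) of [RS], reads

$$\dot p_i=p_i\,g_i(p),\qquad g(p)=\nabla\Psi(p)-A\log p-\big\langle p,\nabla\Psi(p)-A\log p\big\rangle\mathbf 1. \tag{1}$$

Thus $g(p)$ is $\nabla\widetilde J(p)$ shifted by a multiple of $\mathbf 1$ so that $\langle p,g(p)\rangle=0$.

**Theorem 3.1** (Global convergence). *Suppose $A>0$, and let $p(0)\in\Delta^\circ$.*

*(i) The flow (1) has a unique solution for all $t\ge0$, and*
$$p_i(t)\ge\min\{p_i(0),\,e^{-\Omega/A}\}\qquad\text{for all } i,t.$$

*(ii) The objective has exactly one maximizer $p^\star$ on $\Delta$. It lies in $\Delta^\circ$, and $p(t)\to p^\star$ with*
$$\mathrm{KL}(p^\star\|p(t))\le e^{-At}\,\mathrm{KL}(p^\star\|p(0)).$$

*(iii) Whenever $p(t)\ne p^\star$, we have $\frac{d}{dt}\widetilde J(p(t))>0$.*

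*(iv) For any $\delta>0$ such that $p_i(t)\ge\delta$ for all $i,t$,*
$$E(p(t))\le e^{-2A\delta t}E(p(0)),\qquad \|p(t)-p^\star\|_1\le\sqrt{\frac{2E(p(0))}{A}}\;e^{-A\delta t}.$$

**Interpretation.** This contains [RS, Theorems 3.1 and A.7], whose last bound has $2S$ in place of $2$. Part (i) also shows that the trimmed simplex $\{p\in\Delta:\min_ip_i\ge\delta\}$ is forward invariant whenever $0<\delta\le e^{-\Omega/A}$. The proof is in Appendix A.

## 4 COLLAPSE WITHOUT THE KERNEL

### 4.1 The Three Models

We use the models of [RS, Appendix B]. Split the traces into a correct set $\mathcal C$ and an incorrect set $\mathcal I$, and put $\rho=\sum_{c\in\mathcal C}p_c$. Let $s,r\in\Delta$ be $p$ conditioned on $\mathcal C$ and on $\mathcal I$, respectively. Each algorithm supplies a drift $\psi$, and $p=\operatorname{softmax}(\theta)$ evolves by

$$\dot\theta=\psi-\varepsilon\log p-\beta_{\rm KL}\log(p/p_{\rm base}). \tag{2}$$

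Since $\dot p_i=p_i(\dot\theta_i-\langle p,\dot\theta\rangle)$, this is the flow in equations (14) and (23) of [RS].

**STaR.** Rejection fine-tuning ascends the log-likelihood of the accepted samples, so $\psi=s-p$.

**GRPO.** Draw $G\ge2$ independent traces $Y_j\sim p$, and let $N$ be the number that are correct. If $0<N<G$, the advantage $\widehat A_j$ is $\sqrt{(G-N)/N}$ for a correct sample and $-\sqrt{N/(G-N)}$ for an incorrect one. Otherwise it is zero. The drift is

$$\psi=\mathbb E\Big[\frac1G\sum_{j=1}^G\widehat A_j\,(e_{Y_j}-p)\Big].$$

In these two models, traces of zero mass are never sampled and stay at zero, so we delete them. Both drifts vanish if $\rho=1$, and there are no correct traces to compare if $\rho=0$. We therefore assume $0<\rho(0)<1$.

**DPO.** Here $p$ has full support. Write $m_y=\log(p_y/p_{{\rm base},y})$ for the margin of trace $y$, and let $\sigma(x)=1/(1+e^{-x})$. For a DPO coefficient $\eta>0$ and a law $\Pi_t$ on winner–loser pairs,

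$$\psi=\eta\,\mathbb E_{(w,\ell)\sim\Pi_t}\big[\sigma\big(\eta(m_\ell-m_w)\big)(e_w-e_\ell)\big].$$

A block $\mathcal B\subseteq\mathcal C$ is *exchangeable* if $u_t(y)=\Pi_t(c,y)$ and $v_t(y)=\Pi_t(y,c)$ do not depend on $c\in\mathcal B$, and $\Lambda_t=\sum_y(u_t(y)+v_t(y))>0$. This is the two-sided model of [RS]. Their one-sided model is the case $v_t=0$.

### 4.2 The Diversity Decay Theorem

For $a,b\in\mathcal C$, put $z_{ab}=\log(p_a/p_b)$ and $z^{\rm base}_{ab}=\log(p_{{\rm base},a}/p_{{\rm base},b})$.

**Theorem 4.1** (Diversity decay). *In all three models,*

$$\dot z_{ab}=\psi_a-\psi_b-\varepsilon z_{ab}-\beta_{\rm KL}(z_{ab}-z_{ab}^{\rm base}). \tag{3}$$

*(i) **STaR and GRPO amplify the larger correct trace.** We have*
$$\psi_a-\psi_b=\frac{\kappa(\rho)}{\rho}(p_a-p_b),\qquad 
\kappa(\rho)=\begin{cases}1-\rho&\text{for STaR},\\[2pt] \frac1G\,\mathbb E_{N\sim{\rm Bin}(G,\rho)}\sqrt{N(G-N)}&\text{for GRPO}.\end{cases}$$

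*(ii) **The initial leaders take all the mass.** For STaR and GRPO with $\varepsilon=\beta_{\rm KL}=0$, the correct mass increases strictly to $1$. The policy converges to the uniform law on $\operatorname{argmax}_{c\in\mathcal C}p_c(0)$. In particular, a unique initial leader $a$ gives $p(t)\to e_a$.*

*(iii) **DPO pulls ratios toward the reference.** For $a,b$ in an exchangeable block,*
$$\psi_a-\psi_b=-k_{ab}(t)\,(z_{ab}-z_{ab}^{\rm base}),\qquad k_{ab}(t)>0.$$
*If $\varepsilon=\beta_{\rm KL}=0$, then $|z_{ab}-z^{\rm base}_{ab}|$ decreases strictly while it is nonzero. It decays exponentially if, in addition, $\inf_t\Lambda_t>0$ and the margins of the block and its comparison partners stay in a bounded interval.*

**Interpretation.** Equation (3) is the precise content of the last assertion of [RS, Theorem 4.1]. Entropy pulls a log-ratio toward zero, and KL pulls it toward its reference value. Neither term depends on how similar the two traces are. The proof is in Appendix B.

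## 5 CONCLUDING REMARKS

Allowing the comparison point to lie on the boundary lets one inequality replace several separate arguments. Table 1 lists the replacements.

| Claim | Argument in [RS] | Argument here |
|---|---|---|
| The flow stays interior | Face-gap lemma, tangent cones, Nagumo | Take $q=e_i$ |
| The flow converges | LaSalle, classification of rest points | Take $q$ to be any maximizer |
| The maximizer is unique | Hessian bound | Limits are unique |
| The maximizer is interior | Expansion at boundary points | The floor passes to the limit |
| Rates | Strong concavity, projected gradients, metric comparison | Put $p^\star$ in each argument |
| STaR and GRPO fixate | For each: an ODE for $\rho$, a comparison bound, a time change | One conservation law |

Table 1: **What each part of the original proofs becomes.**

**Scope and limitations.** The proof of Theorem 3.1 works unchanged for any concave $\Psi$ that is $C^2$ near $\Delta$. The vertex substitution needs point masses to have finite relative entropy, so it does not apply to the continuous spaces treated in some of the works above. The DPO argument was already short, and ours is essentially that of [RS] with the two cases merged. Both theorems concern idealized trace-level flows.

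## References

F. Alvarez, J. Bolte, and O. Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM Journal on Control and Optimization*, 43(2):477–501, 2004.

J. Barzdukas, J. Peck, J. Schulz, P. Rauba, S. Basart, and L. Wells. Demonstrating generalization failures via mixtures of conditional policies. arXiv:2607.03478, 2026.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

L. G. d'Aliberti, M. Abdulhai, S. Druchyna, P. Henderson, and M. Horta Ribeiro. Measuring and mitigating solution mode collapse in RLVR. arXiv:2610.11064, 2026.

D. Davis and B. Recht. What is the objective of reasoning with reinforcement learning? arXiv:2510.13651, 2025.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, 2016.

B. Kerimkulov, J.-M. Leahy, D. Šiška, Ł. Szpruch, and Y. Zhang. A Fisher–Rao gradient flow for entropy-regularised Markov decision processes in Polish spaces. arXiv:2310.02951, 2023.

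S. Leonardos, G. Piliouras, and K. Spendlove. Exploration-exploitation in multi-agent competition: Convergence with bounded rationality. arXiv:2106.12928, 2021.

V. Leplat. Constrained optimization via constraint-induced geometry: Implicit feasible dynamics and optimality from stationarity. arXiv:2508.18764, 2025.

L. Liu, M. B. Majka, and Ł. Szpruch. Polyak–Łojasiewicz inequality on the space of measures and convergence of mean-field birth-death processes. arXiv:2206.02774, 2022.

H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 28(1):333–354, 2018.

[RS] M. Ruiz Luyten and M. van der Schaar. The reasoning–creativity trade-off: Toward creativity-driven problem solving. In *AISTATS*, PMLR 300, 2026. arXiv:2601.00747. Statements and numbering here follow the proceedings version.

L. Wang and M. Yan. Hessian informed mirror descent. arXiv:2106.13477, 2021.

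# Supplementary Materials

## A PROOF OF GLOBAL CONVERGENCE

We use Pinsker's inequality: $\mathrm{KL}(q\|p)\ge\frac12\|q-p\|_1^2$ for probability vectors $p,q$ (Cover and Thomas, 2006, Lemma 11.6.1).

### A.1 The inequality

**Lemma A.1.** *For every $p\in\Delta^\circ$ and every $q\in\Delta$,*

$$\langle q,g(p)\rangle\ \ge\ \widetilde J(q)-\widetilde J(p)+A\,\mathrm{KL}(q\|p). \tag{$*$}$$

*Proof.* By (1), the left side equals $\langle q-p,\nabla\Psi(p)\rangle+A\langle p-q,\log p\rangle$. The first term is at least $\Psi(q)-\Psi(p)$ by concavity. The second equals $A\big(H(q)-H(p)+\mathrm{KL}(q\|p)\big)$. □

### A.2 The three substitutions

*Proof of Theorem 3.1.* The vector field in (1) is smooth on $\Delta^\circ$ and its coordinates sum to zero. It therefore has a unique maximal solution in $\Delta^\circ$ from each starting point. Along any solution, for fixed $q\in\Delta$, the chain rule gives

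$$\frac{d}{dt}\mathrm{KL}(q\|p)=-\langle q,g(p)\rangle,\qquad \frac{d}{dt}\widetilde J(p)=\langle g(p),\dot p\rangle=\sum_ip_i\,g_i(p)^2. \tag{4}$$

*Step 1: let $q$ be a vertex.* For $q=e_i$, inequality $(*)$ gives

$$\frac{d}{dt}\log p_i=g_i(p)\ge-\Omega-A\log p_i.$$

Hence $e^{At}(\log p_i+\Omega/A)$ is nondecreasing, so $p_i(t)\ge\min\{p_i(0),e^{-\Omega/A}\}$. The solution stays in a compact subset of $\Delta^\circ$ and thus exists for all $t\ge0$. This proves (i).

*Step 2: let $q$ be any maximizer.* Now $\widetilde J(q)\ge\widetilde J(p)$, so $(*)$ and (4) give

$$\frac{d}{dt}\mathrm{KL}(q\|p)\le-A\,\mathrm{KL}(q\|p).$$

Thus $\mathrm{KL}(q\|p(t))\le e^{-At}\mathrm{KL}(q\|p(0))$, and $p(t)\to q$ by Pinsker's inequality. A trajectory has only one limit, so there is only one maximizer $p^\star$. By Step 1, this limit is interior. This proves (ii).

*Step 3: exchange the arguments.* We have $g(p^\star)=0$, since otherwise (4) would make the flow from $p^\star$ raise $\widetilde J$ above its maximum. For $p\in\Delta^\circ$, put $d=\|p-p^\star\|_1$. Apply $(*)$ to $p$ and $p^\star$ in both orders, using Pinsker's inequality and $\langle p^\star,g(p)\rangle=\langle p^\star-p,g(p)\rangle\le d\,\|g(p)\|_\infty$. The result is

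$$\frac A2d^2\ \le\ E(p)\ \le\ d\,\|g(p)\|_\infty-\frac A2d^2\ \le\ \frac{\|g(p)\|_\infty^2}{2A}. \tag{5}$$

Let $\delta>0$ be any lower bound on the coordinates of the trajectory. One exists by Step 1. By (4) and (5),

$$-\frac{d}{dt}E(p)=\frac{d}{dt}\widetilde J(p)\ \ge\ \delta\,\|g(p)\|_\infty^2\ \ge\ 2A\delta\,E(p).$$

The right side is positive unless $p=p^\star$, which proves (iii). Integrating gives the first bound in (iv), and the leftmost inequality in (5) then gives the second. □

**Remark A.1** (Pinsker's inequality is optional). Since $(x\log x)''\ge1$ on $(0,1]$, Taylor's theorem gives $\mathrm{KL}(q\|p)\ge\frac12\|q-p\|_2^2$. The proof can be run with this bound and Euclidean norms throughout. Ending with $\|x\|_1\le\sqrt S\|x\|_2$ recovers exactly the constants of [RS, Theorem A.7].

## B PROOF OF DIVERSITY DECAY

### B.1 STaR and GRPO share a direction

**Lemma B.1.** *For both algorithms, $\psi=\kappa(\rho)(s-r)$, with $\kappa$ as in Theorem 4.1.*

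*Proof.* For STaR, substitute $p=\rho s+(1-\rho)r$ into $s-p$.

For GRPO, condition on which samples are correct. The conditional mean of $e_{Y_j}$ is $s$ for a correct sample and $r$ for an incorrect one. The advantages of the two classes total $\sqrt{N(G-N)}$ and $-\sqrt{N(G-N)}$. The conditional mean update is therefore $G^{-1}\sqrt{N(G-N)}\,(s-r)$. Average over $N$. □

In both cases $\kappa$ is a polynomial that is positive on $(0,1)$.

### B.2 A conservation law forces fixation

**Lemma B.2.** *Let $\kappa$ be Lipschitz on $[0,1]$ and positive on $(0,1)$, and let $0<\rho(0)<1$. Under $\dot\theta=\kappa(\rho)(s-r)$, the mass $\rho$ increases strictly, and $p(t)$ converges to the uniform law on the initially largest correct traces.*

*Proof.* Take $\theta(0)=\log p(0)$. The field is bounded and locally Lipschitz, so the solution is global. Correct logits increase strictly and incorrect logits decrease, so $\rho$ increases strictly.

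For $c\in\mathcal C$, the derivative

$$\frac{d}{dt}e^{-\theta_c}=-\kappa(\rho)\,s_c\,e^{-\theta_c}=-\frac{\kappa(\rho)}{\sum_{b\in\mathcal C}e^{\theta_b}}$$

does not depend on $c$. If $a$ is an initially largest correct trace, it follows that

$$e^{-\theta_c(t)}-e^{-\theta_a(t)}=d_c:=\frac1{p_c(0)}-\frac1{p_a(0)}\ge0\qquad\text{for all }t. \tag{6}$$

Next, $\int_0^\infty\kappa(\rho)\,dt=\infty$. Otherwise $|\dot\theta_j|\le\kappa(\rho)$ would give every logit a finite limit. Then $\rho$ would converge to a point of $(0,1)$ and $\kappa(\rho)$ to a positive number, contradicting integrability.

By (6), trace $a$ remains a largest correct trace. Hence $\dot\theta_a\ge\kappa(\rho)/|\mathcal C|$, and $\theta_a\to\infty$. Correct traces with $d_c=0$ have the same logit as $a$. Every other logit is bounded above: by $-\log d_c$ if the trace is correct, and by its initial value if it is incorrect. Taking the softmax proves the claim. □

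### B.3 The ratio laws and DPO

*Proof of Theorem 4.1.* Since $z_{ab}=\theta_a-\theta_b$, subtracting two coordinates of (2) gives (3). Lemma B.1 gives (i), and Lemma B.2 then gives (ii).

For (iii), fix $t$. Using $\sigma(-x)=1-\sigma(x)$, every $c$ in the block satisfies $\psi_c=f(m_c)$, where

$$f(x)=\eta\sum_yu_t(y)-\eta\sum_y\big(u_t(y)+v_t(y)\big)\,\sigma\big(\eta(x-m_y)\big).$$

Also $m_a-m_b=z_{ab}-z_{ab}^{\rm base}$. The mean value theorem gives the stated formula with

$$k_{ab}(t)=\eta^2\sum_y\big(u_t(y)+v_t(y)\big)\,\sigma'\big(\eta(\xi-m_y)\big)>0$$

for some $\xi$ between $m_a$ and $m_b$. When $\varepsilon=\beta_{\rm KL}=0$, equation (3) yields

$$\frac{d}{dt}(z_{ab}-z_{ab}^{\rm base})^2=-2k_{ab}(t)\,(z_{ab}-z_{ab}^{\rm base})^2,$$

which proves strict decrease. If the relevant margins stay in an interval of length $L$, then $k_{ab}(t)\ge\eta^2\sigma'(\eta L)\inf_t\Lambda_t$. This gives exponential decay. □

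**Remark B.1** (The variants in [RS, Appendix B]). The same formulas cover the remaining models.

1. **Replay.** Mixing a replay law $\mu$ into the STaR target with weight $\zeta$ gives $\psi=(1-\zeta)(s-p)+\zeta(\mu-p)$. Hence
$$\psi_a-\psi_b=(1-\zeta)\tfrac{1-\rho}{\rho}(p_a-p_b)-\zeta\big((p_a-p_b)-(\mu_a-\mu_b)\big).$$
2. **Other group weights.** Suppose correct and incorrect samples receive weights with $Nw_C(N)+(G-N)w_I(N)=0$. The proof of Lemma B.1 gives $\kappa(\rho)=\mathbb E[Nw_C(N)]/G$. If $w_C(n)>0$ for $0<n<G$, Lemma B.2 applies as well.
3. **Clipping.** At the sampling policy every importance ratio equals $1$. Clipping is inactive nearby, so the drift is unchanged.
4. **Stationary DPO ratios.** Setting $\dot z_{ab}=0$ in (3) gives
$$z_{ab}=\frac{k_{ab}+\beta_{\rm KL}}{k_{ab}+\beta_{\rm KL}+\varepsilon}\,z_{ab}^{\rm base}.$$
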